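# RARE FAILURES OF SISO CONTROL SYSTEMS WITH INDEPENDENT RANDOM POLES AND ZEROS AND A GAUSSIAN PERTURBATION: ESTIMATION AT POLYLOGARITHMIC COST

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that a very small probability $p$ of instability, or of violating staircase sensitivity bounds, can be estimated to a prescribed relative error at a cost polynomial in $\log(1/p)$. The plant has any number of independent random poles and zeros, with piecewise polynomial densities on boxes, and a first-order Gaussian multiplicative perturbation. The cost is also polynomial in the size of the data, in the reciprocal of the error, and in a scale parameter. This parameter bounds the frequency range, the sensitivity bounds and the reciprocal of the perturbation's standard deviation. For the same model, the expected number of unstable poles is computed deterministically to any precision. A compensator meeting a given risk level is found at similar cost whenever one passes a convex Nyquist test at a polynomially smaller risk. The estimation problem becomes NP-hard if either the Gaussian perturbation or the independence is removed.

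## 1. Introduction

Polak and Stimler [P1] considered the worst case design of a single-input single-output (SISO) loop whose gain, poles and zeros lie in confidence boxes. They replaced the resulting semi-infinite inequalities by tractable majorizations, and observed that the design then succeeds at least as often as the boxes contain the true plant. The quantity behind this observation is the probability $p$ that the loop fails. A worst case design controls $p$ only indirectly, since it guards against all parameters being extreme at once.

Direct evaluation of $p$ by simulation goes back to [S3] and is developed in [T1]. It takes on the order of $1/p$ samples, which is prohibitive for a requirement such as $p\le10^{-12}$. Scenario and randomized ellipsoid methods for design [C1, K1, O1] have the same dependence on the risk level. Probabilistic $\mu$ methods [K3] give guaranteed bounds by subdividing the parameter box, at a cost that can be exponential in its dimension. Logarithmic dependence on $1/p$ is known for constraints affine in the uncertainty, at the price of inflating the uncertainty [N2], and for high excursions of Gaussian fields [A1]. Neither result applies to stability under pole and zero variations, which is nonconvex in the parameters. For such plants, templates can be computed one frequency at a time [G3], but they do not determine $p$.

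In this paper we obtain algorithms polynomial in both the number of parameters and $\log(1/p)$. We know of no earlier guarantee of this kind for pole and zero uncertainty. The method rests on the number $N$ of unstable closed loop poles. If the loop has order $\nu$, then

$$EN/\nu\le\Pr(N\ge1)\le EN. \tag{1.1}$$

Thus $EN$ is a majorization whose conservatism is bounded however rare the instability is. The Nyquist criterion expresses $N$ as an integral over frequency. We show that averaging over a small Gaussian perturbation makes the integrand an analytic function of the log gain and phase of the plant. These are sums of independent terms, so polynomially many of their moments determine $EN$ to exponential accuracy.

Several ingredients are borrowed. The argument principle was averaged over Gaussian coefficients in [S1]. The planar curve that we use is Neimark's D-decomposition curve [G2]. Sampling in proportion to a count comes from [K2], and sampling by successive conditional expectations from [J1]. That small noise can remove worst case hardness is the theme of [S2].

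In Section 2 we state the model: independent parameters with piecewise polynomial densities, a first-order Gaussian perturbation, a strictly proper loop, and a scale parameter $\kappa$ in which all running times are polynomial. In Section 3 we compute $EN$ to $b$ bits in polynomial time, and extend the majorization to sensitivity requirements. In Section 4 we estimate $p$ with error $\varepsilon p+2^{-b}$ in time polynomial in $b$ and $1/\varepsilon$, and we generate failing plants. In Section 5 we use these plants to design compensators with any number of free coefficients, relative to a convex form of the Nyquist test of [P1]. In Section 6 we show that neither the perturbation nor the independence can be dropped, unless NP $\subset$ BPP. Related hardness results for matrix uncertainty are in [B2, N1].

## Notation

$\|\cdot\|$ denotes the Euclidean norm.

For $u,v\in\mathbb C^2$, $u\cdot v=u_1v_1+u_2v_2$ and $u\wedge v=u_1v_2-u_2v_1$.

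$\Pr_\xi$ and $E_\xi$ refer to the random vector $\xi$ alone, with the other parameters fixed.

$S$ denotes the length of the data. Numbers are rational and written in binary, and polynomials are given by full coefficient lists.

"poly" denotes a bound polynomial in $S$, $\kappa$ and the number $b\ge1$ of bits requested. It is also polynomial in $1/\varepsilon$ and in a second precision $b'$ where these occur. Running times count bit operations.

We use two standard facts [B1].

**(F1)** In a fixed number of variables, quantifier elimination and cylindrical algebraic decomposition take polynomial time and produce polynomially many cells. The bound on the number of cells also holds for real coefficients.

**(F2)** The zeros of a rational polynomial can be approximated to any precision in polynomial time. Their moduli are at most $2^{\rm poly}$, and their nonzero real parts have modulus at least $2^{-\rm poly}$.

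## 2. Problem Formulation

### 2.1. The Plant and Compensator

The loop gain is $L(s)=C(s)P_0(s,\alpha)\ell(s,\xi)$. The real rational function $C=n_C/d_C$ contains the compensator and all exactly known factors of the plant. The uncertain factors are

$$P_0(s,\alpha)=\frac{n_P(s,\alpha)}{d_P(s,\alpha)}=K\prod_{i=1}^nF_i(s,a_i)^{\pm1},\qquad \ell(s,\xi)=\frac{\xi_1+\xi_2s}{1+s}. \tag{2.1}$$

Each $F_i$ is either $s+a_i$, with $a_i$ real, or $(s+a_i)(s+\bar a_i)$. We write $\alpha=(K,a_1,\dots,a_n)$ and take $d_P$ monic. The vector $\xi$ is normal with mean $\mu=(1,1)$ and covariance $\sigma^2I$. Thus $\ell$ is nominally 1, and has random gains at low and at high frequency. We make the following assumptions, with $\kappa\ge2$ an integer.

**(A1)** $K,a_1,\dots,a_n,\xi$ are independent. The gain and each real $a_i$ range over an interval, and each complex $a_i$ over a rectangle with sides parallel to the axes. Each has a density that is polynomial on the cells of a given grid. A side of length zero is treated as a constant. The interval of $K$ excludes 0, and $\operatorname{Re}a_i\ne0$ almost surely.

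**(A2)** $1/\kappa\le|a_i|\le\kappa$ throughout the range of $a_i$, and $1/\kappa\le\sigma\le1$.

**(A3)** $CP_0$ is strictly proper. The polynomial $n_C$ has no zero on the imaginary axis, and $d_C$ has none there except possibly at 0.

No lower bound is placed on damping, and the rectangles may cross the imaginary axis. The parameter $\kappa$ places no restriction on $C$.

Put $A=(1+s)d_Cd_P$, $B=n_Cn_P$ and $G=A/B$. The characteristic polynomial is

$$\chi=A+(\xi_1+\xi_2s)B, \tag{2.2}$$

and $1+L=\chi/A$. Let $\nu=\deg A$ and $\nu_0=\deg A-\deg B\ge2$. Let $N$ and $N_B$ count the zeros of $\chi$ and $B$ in the open right half plane.

### 2.2. Performance Requirements

We require that $\chi$ be Hurwitz and that

$$|\chi(j\omega)|\ge r_k|A(j\omega)|\qquad\forall\,\omega\in\Omega_k,\quad k=1,\dots,\bar k. \tag{2.3}$$

Here $r_k\ge1/\kappa$, and the $\Omega_k\subset[1/\kappa,\kappa]$ are closed intervals of positive length. Inequality (2.3) bounds the sensitivity by $1/r_k$ on $\Omega_k$. We allow $\bar k=0$.

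A plant $(\alpha,\xi)$ *fails* if one of these requirements is violated. We define

$$q(\alpha)=\Pr\nolimits_\xi(\text{failure}),\qquad p=Eq(\alpha). \tag{2.4}$$

The densities are bounded by $2^{\rm poly}$. Hence there is a $\beta={\rm poly}$ such that conditioning on $|\operatorname{Re}a_i|\ge2^{-\beta}$, for all $i$, changes both $p$ and $EN$ by at most $2^{-b}$. This conditioning preserves (A1). We call the resulting law *trimmed*.

## 3. Decomposition and Majorization of the Failure Probability

### 3.1. General Results

**Definition 3.1.** a) A real function on a union of rational polytopes of dimension at most three is *approximable* if, given $b'$, one can compute in polynomial time a subdivision into rational polytopes and, on each, a rational polynomial within $2^{-b'}$ of the function.

b) A real function on a rational box of dimension at most three is *regular* if two conditions hold. It can be evaluated to any precision in polynomial time. It extends holomorphically, with modulus at most $2^{\rm poly}$, to the set where each variable lies within a distance (length of its range)/poly of its range.

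**Theorem 3.1.** *Put $a_0=K$, and let $I$ be a rational interval. Let*

$$X(t)=\sum_{i=0}^nX_i(t,a_i)\in\mathbb R^2,\qquad Y(t)=\sum_{i=0}^nY_i(t,a_i)\in\mathbb R,$$

*where all components of all terms are approximable. Suppose that $X$ takes values in a box $\mathcal Q$, and that $\Psi$ is regular on $I\times\mathcal Q$. Then, under (A1),*

$$E\int_I\Psi(t,X(t))\,Y(t)\,dt \tag{3.1}$$

*can be computed to within $2^{-b}$ in polynomial time.*

**Proof:** The domain of holomorphy of $\Psi$ contains a product of Bernstein ellipses with parameter $\varrho=1+1/{\rm poly}$. A function bounded by $c$ in such an ellipse differs from its Chebyshev interpolant of degree $D$ by at most $4c\varrho^{-D}/(\varrho-1)$ [T2, Theorem 8.2]. Interpolating in each variable, we replace $\Psi$ by a rational polynomial of degree poly, with any desired error $2^{-\rm poly}$. This polynomial has Lipschitz constant $2^{\rm poly}$ near $I\times\mathcal Q$. We may therefore next replace the $X_i$ and $Y_i$ by piecewise polynomials.

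It remains to find the moments $E[(X^1)^k(X^2)^lY]$, for $k,l\le{\rm poly}$, as functions of $t$. Consider one term $i$, and one polytope on which $X_i$, $Y_i$ and the density are polynomials. Between consecutive $t$-coordinates of its vertices, the slices of this polytope have vertices affine in $t$. The integral of a polynomial over such a slice is a polynomial in $t$, and can be computed exactly. Hence the moments of $(X_i,Y_i)$ are piecewise polynomials in $t$, with polynomially many rational breakpoints.

By independence, the following identity of power series in $u\in\mathbb R^2$ and $z$ holds modulo $z^2$:

$$E\big[e^{u\cdot X}(1+zY)\big]=\prod_{i=0}^nE\big[e^{u\cdot X_i}(1+zY_i)\big].$$

On each interval between breakpoints, the truncated product involves $n+1$ polynomials in four variables, each of polynomial degree and coefficient length. We form this product and integrate in $t$ exactly. ∎

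Regularity will always be derived from one inequality. If $m_0\in\mathbb R^2$ and $m\in\mathbb C^2$, then

$$\|m-m_0\|\le\tfrac1{10}(1+\|m_0\|)\quad\Longrightarrow\quad\operatorname{Re}(m\cdot m)\ge\tfrac12\|m_0\|^2-1. \tag{3.2}$$

Indeed, with $a=\|m_0\|$, the real part is at least $a^2-a(1+a)/5-(1+a)^2/100$.

### 3.2. An Averaged Nyquist Criterion

Fix $\alpha$ with no $a_i$ on the imaginary axis, and define

$$\Gamma(\omega)=\Big(\operatorname{Re}G(j\omega),\ \frac{\operatorname{Im}G(j\omega)}{\omega}\Big),\qquad m(\omega)=\frac{\mu+\Gamma(\omega)}{\sigma}. \tag{3.3}$$

These are even rational functions without real poles. Define $c$ by the expansion $G(s)=g\,s^{\nu_0}(1+c/s+\cdots)$ at infinity. Let

$$\psi(t)=\frac{1-e^{-t/2}}{t}=\frac12\int_0^1e^{-ut/2}\,du.$$

This function is entire, and $|\psi(t)|\le1$ for $\operatorname{Re}t\ge-1$.

**Theorem 3.2.** *Assume (A3) and $\sigma>0$. For almost every $\xi$, $\chi$ has no zero on the imaginary axis. Moreover,*

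$$\pi E_\xi N=\pi\Big(N_B+\frac{\nu_0}2\Big)-\int_0^\infty\psi(m\cdot m)\,m\wedge m'\,d\omega-\vartheta_0-\vartheta_\infty, \tag{3.4}$$

*where*

$$\vartheta_0=\int_0^1\psi\big(m_1(0)^2+t^2m_2(0)^2\big)\,m_1(0)m_2(0)\,dt,$$

*and $\vartheta_\infty$ is $\arctan c$ for odd $\nu_0$ and 0 for even $\nu_0$.*

**Proof:** Put $Z=\Gamma+\xi$, so that $(\chi/B)(j\omega)=Z_1+j\omega Z_2$. A zero on the axis forces $\xi$ onto the curve $-\Gamma$ or the line $\xi_1=-G(0)$, and these have measure zero. For every other $\xi$, the argument of $Z_1+j\omega Z_2$ increases by $\frac\pi2(\nu_0-2N+2N_B)$ as $\omega$ goes from 0 to $\infty$.

The points $Z_1+j\omega Z_2$ and $Z_1+jZ_2$ lie in the same quadrant. Their arguments therefore differ by a continuous function with values in $(-\pi/2,\pi/2)$. As $\omega\to0$, this difference tends to $-\arctan(Z_2(0)/Z_1(0))$. As $\omega\to\infty$, we have $Z_2/Z_1=O(\omega^{-2})$ for even $\nu_0$, and $Z_1/Z_2\to c$ for odd $\nu_0$. In both cases the difference tends to $\vartheta_\infty$. Hence

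$$\pi N=\pi\Big(N_B+\frac{\nu_0}2\Big)-\int_0^\infty\frac{Z\wedge Z'}{\|Z\|^2}\,d\omega-\arctan\frac{Z_2(0)}{Z_1(0)}-\vartheta_\infty. \tag{3.5}$$

Write $Z=\sigma(m+\zeta)$, with $\zeta$ standard normal. The mean of $(m+\zeta)/\|m+\zeta\|^2$ over a circle $\|\zeta\|=\rho$ is $m/\|m\|^2$ if $\rho<\|m\|$, and 0 if $\rho>\|m\|$. Since $\Pr(\|\zeta\|<\rho)=1-e^{-\rho^2/2}$,

$$E\,\frac{m+\zeta}{\|m+\zeta\|^2}=\psi(m\cdot m)\,m. \tag{3.6}$$

The argument of a rational plane curve of degree $O(\nu)$ has total variation $O(\nu)$. Fubini's theorem therefore applies to the integral in (3.5), and (3.6) gives the integral in (3.4).

Finally, at $\omega=0$,

$$\arctan\frac{m_2+\zeta_2}{m_1+\zeta_1}=\arctan\frac{\zeta_2}{m_1+\zeta_1}+\int_0^1\frac{m_2(m_1+\zeta_1)\,dt}{(m_1+\zeta_1)^2+(tm_2+\zeta_2)^2}.$$

The first term on the right has mean zero by symmetry. The second has mean $\vartheta_0$ by (3.6). ∎

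### 3.3. Majorization of the Stability Constraint

The terms in (3.4) are of order one, while their sum may be tiny. It is therefore essential to evaluate them to exponential accuracy.

**Theorem 3.3.** *Under (A1)–(A3), $EN$ can be computed deterministically to within $2^{-b}$ in time polynomial in $S$, $\kappa$ and $b$. By (1.1), this brackets the probability of instability within a factor $\nu$, apart from the error $2^{-b}$.*

**Proof:** We may assume that the law is trimmed. The mean of $N_B$ is a known count plus integrals of the densities, and can be computed exactly. We treat the other terms of (3.4) in four steps.

(i) *Gain and phase coordinates.* Write each uncertain linear factor $j\omega+a$ as $a(1+j\omega/a)$ for $\omega\le1$, and as $j\omega(1+a/j\omega)$ for $\omega\ge1$. The signs of $K$ and of the real $a_i$ are fixed. Hence, on each of the two ranges,

$$G(j\omega)=G_*(j\omega)\,e^{M+j\eta\Phi},\qquad\eta=\min\{\omega,1/\omega\}, \tag{3.7}$$

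where $G_*$ is a known real rational function. Here $M$ is a signed sum of logarithms of moduli, and $\eta\Phi$ is a signed sum of the principal arguments of the expressions in parentheses.

Each such argument has modulus less than $\pi$, and at most $2\kappa\eta$ when $\eta\le1/(2\kappa)$. Therefore $|\Phi|\le4\pi\kappa n$. Trimming gives $|M|\le{\rm poly}$. We let $\mathcal Q$ be a rational box with these bounds.

Let $\Gamma_*$ be formed from $G_*$ as in (3.3). Then

$$\Gamma=e^M\,T\,\Gamma_*,\qquad T=\begin{pmatrix}\cos\eta\Phi&-\omega\sin\eta\Phi\\ \omega^{-1}\sin\eta\Phi&\cos\eta\Phi\end{pmatrix}. \tag{3.8}$$

This expresses $m$ as a known function of $(\omega,M,\Phi)$. The integrand of (3.4) becomes $\Psi_\omega+M'\Psi_M+\Phi'\Psi_\Phi$, where

$$\Psi_\bullet=\psi(m\cdot m)\,m\wedge\partial_\bullet m.$$

The quantities $M,\Phi,M',\Phi'$ are sums with one term for each of $K,a_1,\dots,a_n$. These terms are approximable on frequency intervals in $[2^{-\rm poly},2^{\rm poly}]$; see Appendix 1.

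(ii) *Frequency cells.* The integrand is bounded by $2^{\rm poly}/(1+\omega^2)$. For $\omega\le2^{\rm poly}$ this follows from (F2), trimming and $|\psi|\le1$. For larger $\omega$, use $\psi(m\cdot m)\le\|m\|^{-2}$ and the Laurent expansion of $m$. The leading terms cancel in $m\wedge m'$, and the leading coefficient of $m$ has norm at least $2^{-\rm poly}$.

Let $\mathcal Z$ consist of 0 and the complex zeros and poles of the nonzero components of $\Gamma_*$. With error $2^{-b}$, we discard all $\omega\ge2^{\rm poly}$, together with intervals of length $2^{-\rm poly}$ around the real parts of the points of $\mathcal Z$. Dyadic subdivision splits the rest into polynomially many rational intervals $I$. Each lies on one side of $\omega=1$ and has length at most $\operatorname{dist}(I,\mathcal Z)$.

(iii) *Regularity.* Fix a real point $(\omega_0,M_0,\Phi_0)\in I\times\mathcal Q$. Move $\omega$ by a complex amount of at most $\tau|I|$, and move $M$ and $\Phi$ by at most $\tau$, where $\tau=1/{\rm poly}$ is small.

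Each linear factor of each component of $\Gamma_*$ changes by a relative amount of at most $\tau$. Since $\omega_0^{\pm1}\eta\le1$, the matrices $T$ and $T^{-1}$ have norm $O(1+|\Phi_0|)$. The same bound holds, throughout the motion, for the derivatives of $T$ with respect to $\Phi$ and $\log\omega$. It follows that

$$\|\Gamma-\Gamma_0\|\le{\rm poly}\cdot\tau\,\|\Gamma_0\|, \tag{3.9}$$

and hence $\|m-m_0\|\le{\rm poly}\cdot\tau(\|m_0\|+2\kappa)$.

For small enough $\tau=1/{\rm poly}$, (3.2) applies and gives $|\psi(m\cdot m)|\le1$. The vector $m$ is bounded by $2^{\rm poly}$, and so are its derivatives after $\tau$ is halved. Thus the three functions $\Psi_\bullet$ are regular. Theorem 3.1 evaluates the mean of the integral over each $I$.

(iv) *The end terms.* At $\omega=0$, (3.8) reads $\Gamma=e^M(u,\,v+\Phi u)$, where $(u,v)=\Gamma_*(0)$. Therefore

$$\sigma\,(m_1(0),\,tm_2(0))=(1,t)+e^M\big(u,\ t(v+\Phi u)\big).$$

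Move $M$ and $\Phi$ by at most $\tau$, and $t$ by at most $\tau t$. Since $t\le1$, the last vector changes by $O(\tau)$ times its norm. As in (iii), the integrand of $\vartheta_0$ is regular when $t$ ranges over a dyadic interval. It is bounded by $2^{\rm poly}$, so we may discard $t\le2^{-\rm poly}$ and apply Theorem 3.1.

Finally, $c$ is a known constant plus a signed sum of the $\operatorname{Re}a_i$, counted with multiplicity. It ranges over an interval of length $O(n\kappa)$, on which $\arctan$ is regular. Theorem 3.1 gives $E\vartheta_\infty$. ∎

### 3.4. Majorization of the Sensitivity Constraints

A lightly damped random mode can violate (2.3) in a very narrow band whose location is random. We therefore weight frequencies in a way that depends on the plant.

**Theorem 3.4.** *Assume (A1)–(A3), and let the law be trimmed. For each $b$ there is a function $h(\alpha)$ with the following properties.*

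*(a) On the support of $\alpha$, $\ \max\{q,2^{-b}\}\le h\le{\rm poly}\cdot q+2^{-b}$.*

*(b) For every rational box $Q$ of positive probability, $h_Q=E[h\mid\alpha\in Q]$ can be computed to within $2^{-b'}$. The time is polynomial in $S,\kappa,b,b'$ and the length of the description of $Q$.*

**Proof:** Define

$$v_k(\omega,\alpha)=\Pr\nolimits_\xi(|1+L(j\omega)|<r_k),\qquad w_k(\omega,\alpha)=\frac1{|\Omega_k|}+\frac1\omega+\sum_z\frac1{|j\omega-z|},$$

where $z$ runs over the zeros of $AB$ with multiplicity. By (A3), (F2) and trimming,

$$1\le\int_{\Omega_k}w_k\,d\omega\le W={\rm poly}.$$

For $\xi\ne0$ we have $|d\log L(j\omega)/d\omega|\le w_k$. Let $\rho\ge1$ be an integer to be chosen, put $\tau=1/(100\kappa^2\rho^2)$, and set

$$h=E_\xi N+\frac{320}\tau\sum_k\int_{\Omega_k}w_kv_k\,d\omega+2^{-b}. \tag{3.10}$$

Since $E_\xi N\le\nu q$ and $v_k\le q$, the upper bound in (a) holds whenever $\rho={\rm poly}$.

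For the lower bound, fix $\alpha$. Split $\Omega_k$ into intervals $J$ with $\tau/40\le\int_Jw_k\le\tau/20$. Let $\mathcal D$ be the disc $|1+\lambda|<r_k$, and fix $\omega_0\in J$. Suppose that $\lambda=L(j\omega)\in\mathcal D$ for some $\omega\in J$. Then $L(j\omega_0)=\lambda(1+e)$, with $|e|\le\tau/10$.

We claim that $(1+\tau u)L(j\omega_0)\in\mathcal D$ for some $u\in\{\pm1,\pm j\}$. The displacement of this point from $\lambda$ is $\lambda(\tau u+e(1+\tau u))$. Its length is at most $1.12\,\tau(1+r_k)\le r_k/2$. This proves the claim if $|1+\lambda|<r_k/2$. Otherwise choose $u$ so that $\lambda u$ points within $45^\circ$ of the direction from $\lambda$ to $-1$. The displacement then points within $52^\circ$ of that direction and has length at most $|1+\lambda|$. It therefore decreases the distance to $-1$, which proves the claim.

Multiplying $L(j\omega_0)$ by $1+\tau u$ amounts to replacing $\xi$ by $U\xi$, where $\|U-I\|\le\kappa\tau$ and $\det U=|1+\tau u|^2$. Let $\varphi$ be the density of $\xi$. On the ball $\|\xi-\mu\|\le\sigma\rho$, our choice of $\tau$ gives $\varphi(\xi)\le2\varphi(U\xi)\det U$. The complement of the ball has probability $e^{-\rho^2/2}$. Hence the probability of a violation somewhere in $J$ is at most

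$$8\min_Jv_k+4e^{-\rho^2/2}\le\frac{320}\tau\int_Jw_kv_k\,d\omega+4e^{-\rho^2/2}.$$

There are at most $40\bar kW/\tau$ intervals in all. A suitable $\rho={\rm poly}$ makes the sum of the last terms at most $2^{-b}$. Since $E_\xi N$ bounds the probability of instability, (a) follows.

To prove (b), note that conditioning on $Q$ preserves (A1) and (A2). Theorem 3.3 therefore handles the first term of (3.10). For the second we use the frequency cells of its proof, with $Y=w_k$. The terms of $w_k$ are approximable by Appendix 1. It remains to show that $v_k$ is regular in $(\omega,M,\Phi)$.

Identify $\mathbb C$ with $\mathbb R^2$. Then $L(j\omega)=\lambda$ if and only if $\xi=\Delta\lambda$, where

$$\Delta=\begin{pmatrix}\Gamma_1&-\omega\Gamma_2\\ \Gamma_2&\Gamma_1/\omega\end{pmatrix},\qquad\text{so that}\qquad v_k=\int_{\mathcal D}\varphi(\Delta\lambda)\det\Delta\,d\lambda.$$

At a real point with $\omega\in\Omega_k$, the matrix $\Delta_0$ has condition number at most $\kappa$. By (3.9), a sufficiently small complex motion of relative size $1/{\rm poly}$ changes it to $(I+\Theta)\Delta_0$ with $\|\Theta\|\le1/(20\kappa)$. Substitute $\xi=\Delta_0\lambda$, and apply (3.2) with $m_0=(\xi-\mu)/\sigma$. This bounds the integrand by a constant times $\sigma^{-2}e^{-\|m_0\|^2/4}$. Hence $v_k$ extends holomorphically with an absolute bound.

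Finally, $v_k$ is the Gaussian measure of a disc in the plane of $\xi_1+j\omega\xi_2$. To evaluate it, replace the density by a polynomial on a rectangle carrying all but $2^{-b'}$ of the mass. The integral of a polynomial over the intersection of a disc and a rectangle is elementary, by Green's theorem. ∎

## 4. Estimation of the Failure Probability

We first turn the majorization into a procedure that generates failing plants. The *corner* of a grid cell is its vertex with the smallest coordinates.

**Theorem 4.1.** *Assume (A1)–(A3). Given $b$ and $b'$, one can construct in polynomial time a rational grid in $(\alpha,\xi)$ with cells of diameter at most $2^{-b'}$, a positive number $H\le{\rm poly}\cdot(p+2^{-b})$, and a randomized polynomial-time trial. The trial either rejects or returns a cell whose corner fails. Moreover:*

*(a) each cell $Z$ is returned with probability at most $2\Pr(Z)/H$;*

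*(b) the probability $a$ of returning a cell satisfies $|Ha-p|\le2^{-b}$.*

**Proof:** Trim the law, and take $h$ from Theorem 3.4. Trimming increases the probability of any set by a factor of at most 2; we use the trimmed law from now on. Let $R_0$ be the square with center $\mu$ and half-side $2b\sigma$. It carries all but $2^{-b}$ of the law of $\xi$. Bisect each coordinate of $\alpha$ and of $R_0$ a total of $D$ times. The resulting cells have the form $Z=Q\times R$. Let $\alpha_Q$ be the corner of $Q$.

(i) *Rounding.* Move a random plant to the corner of its cell one coordinate at a time, first in $\alpha$ and then, if $\xi\in R_0$, in $\xi$. With all other coordinates fixed, the failing values of one coordinate are defined by a formula in at most three variables. By (F1), they form polynomially many intervals and points. Under the uniform law, each move therefore changes the outcome with probability at most ${\rm poly}\cdot2^{-D}$. Our densities are at most $2^{\rm poly}$ times the uniform density. Hence we can choose $D={\rm poly}$ so that the probability that any move changes the outcome is at most $\iota=2^{-2b}$.

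(ii) *Choice of a cell.* Descend the bisection tree of $\alpha$, choosing each child $Q'$ with probability approximately proportional to $\Pr(Q')h_{Q'}$. These weights are additive. Since $h\ge2^{-b}$, they can be computed to any relative accuracy. We use dyadic probabilities, accurate enough that the product along each path is within a factor 2 of the exact product. A leaf $Q$ is then reached with a known probability

$$\pi(Q)\ge\frac{\Pr(Q)\,h_Q}{2Eh}.$$

Given $Q$, descend the tree of $\xi$ in the same way, using the additive weights

$$g(R)=\Pr\nolimits_\xi\big(\xi\in R\text{ and }(\alpha_Q,\xi)\text{ fails}\big)+2^{-b}\Pr(R).$$

Appendix 2 computes these to relative accuracy $1/{\rm poly}$. Since $g(R_0)\le q(\alpha_Q)+2^{-b}$, the cell $Z=Q\times R$ is reached with a known probability

$$\pi(Z)\ge\frac{\Pr(Q)\,h_Q}{2Eh}\cdot\frac{g(R)}{2\,(q(\alpha_Q)+2^{-b})}. \tag{4.1}$$

(iii) *Exceptional cells.* Call $Z$ exceptional in either of two cases:

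- $q(\alpha_Q)>2h_Q$;
- the corner of $Z$ fails, but less than half of the mass of $R$ fails at $\alpha_Q$.

In the first case $q(\alpha_Q)-E[q\mid Q]>h_Q\ge2^{-b}$. By (i) and Markov's inequality, these cells have total probability at most $2^b\iota$. By (i), the cells of the second kind have total probability at most $2\iota$.

If $Z$ is not exceptional and its corner fails, then $g(R)\ge\Pr(R)/2$ and $q(\alpha_Q)+2^{-b}\le3h_Q$. Thus (4.1) gives

$$\pi(Z)\ge\frac{\Pr(Z)}{24\,Eh}. \tag{4.2}$$

(iv) *The trial.* Compute a rational $H$ with $24Eh\le H\le48Eh$. The required bound on $H$ follows from Theorem 3.4(a). Draw $Z$ as in (ii), and test its corner by (F1). If the corner fails, return $Z$ with probability

$$\min\Big\{1,\ \frac{\Pr(Z)}{H\pi(Z)}\Big\},$$

rounded down with relative error at most $2^{-b}$. Otherwise reject. This gives (a).

By (4.2), the minimum is attained by the second term for every nonexceptional cell with a failing corner. Hence $Ha$ differs from $p$ only through trimming, restriction to $R_0$, the two roundings and the exceptional cells. These errors total at most $8\cdot2^{-b}$. Replacing $b$ by $b+3$ proves (b). ∎

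**Theorem 4.2.** *Under (A1)–(A3), a randomized algorithm computes a number $\hat p$ such that*

$$|\hat p-p|\le\varepsilon p+2^{-b} \tag{4.3}$$

*with probability at least $3/4$, for any $0<\varepsilon\le1$. Its running time is polynomial in $S$, $\kappa$, $b$ and $1/\varepsilon$.*

**Proof:** Apply Theorem 4.1 with $b+1$ in place of $b$. Write its bound as $H\le\Lambda(p+2^{-b-1})$, with $\Lambda={\rm poly}$. Run $\lceil\Lambda^2/\varepsilon^2\rceil$ trials, and let $\hat p$ be $H$ times the fraction that return a cell. By Chebyshev's inequality, $|\hat p-Ha|\le\varepsilon(p+2^{-b-1})$ with probability at least $3/4$. Now use (b) of that theorem. ∎

Any $b\ge\log_2(1/\varepsilon p)$ turns (4.3) into a relative error of $2\varepsilon$. The confidence can be raised to $1-\delta$ by taking the median of $O(\log(1/\delta))$ runs.

A model without the Gaussian factor can be treated if a tolerance is allowed in the specification. Let $L_0=CP_0$. Let $p_0(r)$ be the probability that this loop is unstable or that $\inf_\omega|1+L_0(j\omega)|<r$.

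**Corollary 4.3.** *Assume (A1)–(A3), except that $\sigma=0$. Let $1/\kappa\le r\le1$ and $0<\delta\le1/2$. Suppose that $|1+L_0(j\omega)|\ge(1+\delta)r$ for all $\alpha$ and all positive $\omega\notin[1/\kappa,\kappa]$. Then, in time polynomial in $S,\kappa,b,1/\varepsilon$ and $1/\delta$, one can compute a $\hat p$ that satisfies, with probability at least $3/4$,*

$$(1-\varepsilon)\,p_0((1-\delta)r)-2^{-b}\le\hat p\le(1+\varepsilon)\,p_0((1+\delta)r)+2^{-b}.$$

**Proof:** Introduce $\ell$ with $\sigma=\delta r/(8b+8)$, and impose (2.3) with bound $r$ on $[1/\kappa,\kappa]$. Except with probability $2^{-b-2}$, we have $|\ell-1|\le\|\xi-\mu\|\le\delta r/4$ on the imaginary axis. In that case

$$|L-L_0|\le\tfrac14\delta r\,(1+|1+L_0|).$$

Therefore $|1+L_0|\ge(1+\delta)r$ implies $|1+L|\ge r$, and $|1+L_0|<(1-\delta)r$ implies $|1+L|<r$.

If $|1+L_0|\ge(1-\delta)r$ at all frequencies, no zero of $\chi$ meets the axis as $\xi$ moves linearly from $\mu$. The two loops are then both stable or both unstable. Hence $p$ lies between $p_0((1-\delta)r)$ and $p_0((1+\delta)r)$, up to $2^{-b-2}$. Apply Theorem 4.2 with $b+1$ bits and with $\kappa$ increased to cover $1/\sigma$. ∎

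## 5. Design of the Compensator

Now let $C$ be a known factor, satisfying the axis conditions of (A3), times a rational function of prescribed degrees. The latter has a monic denominator, and all its other coefficients are free. They form the design vector $x\in\mathbb R^{n_x}$. The degrees are such that $CP_0$ is strictly proper. Then $A$ and $\chi$ are affine in $x$. We write $p(x)$ for the failure probability.

The modified Nyquist test of [P1] compares $\chi$ with a Hurwitz polynomial $d$. We use a half plane in place of its parabolic region, and allow $d$ to depend on the plant:

$$d=d_0+d_1d_P+d_2n_P.$$

Here $d_0,d_1,d_2$ are given polynomials such that $d$ is always monic of degree $\nu$.

**Definition 5.1.** A design $x$ *passes at a plant with margin* $\gamma>0$ if $d$ is Hurwitz and

$$f_{r,\omega,u}(x)=\frac{\operatorname{Re}\big[(\chi-ruA)(j\omega)\,\overline{d(j\omega)}\big]}{(1+\omega^2)^\nu}\ge\gamma \tag{5.1}$$

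for all complex $|u|\le1$, both for $r=0$, $\omega\ge0$ and for $r=r_k$, $\omega\in\Omega_k$.

Each $f_{r,\omega,u}$ is affine in $x$. If $d$ is Hurwitz and all these functions are positive, then $\chi/d$ has winding number zero and (2.3) holds, so the plant does not fail.

**Theorem 5.1.** *Assume (A1), (A2) and the above form of the compensator. Let $\bar p\in[2^{-b},1]$ be a given rational risk level. There are a number $\bar t={\rm poly}$ and a randomized algorithm, running in time polynomial in $S$, $\kappa$ and $b$, that either returns a design or gives up. It has the following properties.*

*(a) It returns a design with $p(x)>\bar p$ with probability at most $1/20$.*

*(b) Suppose that some $x^*$, with $\|x^*\|\le2^b$, passes with margin $2^{-b}$ with probability at least $1-\bar p/(200\bar t)$. Then the algorithm gives up with probability at most $1/5$.*

**Proof:** Put $\gamma=2^{-b}$. We use the trials of Theorem 4.1 with $b+5$ bits. On their grid domain, and for $\|x\|\le2^{b+2}$, the functions (5.1) are Lipschitz in the design and the plant with a common constant $2^{\rm poly}$. Choose $\varrho=2^{-\rm poly}\le1$ so that moving each of these by at most $\varrho$ changes (5.1) by at most $\gamma/8$. Use cells of diameter at most $\varrho$, and let $\mathcal B$ be the ball of radius $\varrho$ about $x^*$.

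Call a cell *good* if $x^*$ passes with margin $\gamma$ at one of its points. Every design in $\mathcal B$ then passes at the corner with margin $\gamma/2$. Here $d$ remains Hurwitz, because (5.1) prevents it from vanishing on the axis anywhere in the cell.

Run the central-cut ellipsoid method [G1, Section 3.2] from the ball of radius $2^{b+1}$. Its iterates have polynomial length. If all cuts retain $\mathcal B$, it cannot continue for more than $\bar t={\rm poly}$ steps, since the volume would fall below that of $\mathcal B$. We give up after that many steps. A center outside the initial ball is cut off by that ball. At any other center we proceed as follows.

Move the center by at most $\varrho$ to a design $x$ satisfying (A3). To do so, make the free numerator nonzero, and replace $s$ by $s+t$ in the free factor. One of any $2\nu+1$ distinct small values of $t$ will serve.

Estimate $p(x)$ with error at most $p(x)/4+\bar p/8$, allowing an incorrect estimate with probability at most $1/(20\bar t)$. If the estimate is at most $\bar p/2$, return $x$. A correct estimate then implies $p(x)\le\bar p$, which proves (a).

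Otherwise, a correct estimate implies $p(x)>0.3\,\bar p$. Then $Ha\ge\bar p/4$ and $a\ge1/{\rm poly}$. Polynomially many trials produce a cell, except with probability $1/(20\bar t)$. By Theorem 4.1(a), each cell $Z$ is obtained with probability at most $8\Pr(Z)/\bar p$. Under the hypothesis of (b), a cell that is not good is therefore obtained with probability at most $1/(25\bar t)$.

Suppose that the cell is good. Its corner fails for $x$, so $f_{r,\omega,u}(x)\le0$ for some admissible $(r,\omega,u)$. By (F1) and rounding, we find rational admissible values for which $f_{r,\omega,u}\le\gamma/4$ at the center. Since $f_{r,\omega,u}\ge\gamma/2$ on $\mathcal B$, this affine function gives a cut retaining $\mathcal B$. If no cut is found, we give up.

Summing the three error probabilities over $\bar t$ steps gives at most $1/20+1/20+1/25<1/5$. ∎

The outer iteration is that of [K1, O1]. The gain comes from generating a violated scenario directly, without waiting about $1/\bar p$ samples for one.

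## 6. Necessity of the Assumptions

**Theorem 6.1.** *Let stability be the only requirement, and let $P_0$ contain only uncertain real zeros, with $a_i\in[1/2,3/2]$. Given $b$ in unary, it is NP-hard to distinguish $p\le2^{-b-2}$ from $p\ge2^{-b}$ in each of the following cases.*

*(a) The $a_i$ are independent and uniform on intervals, and (A1)–(A3) hold with $\kappa=2$, except that $\sigma$ is either zero or an arbitrarily small number given in binary. For $\sigma=0$, the first alternative can be taken to be $p=0$.*

*(b) The $a_i$ are affine functions of independent uniform variables, and (A2), (A3) hold with $\kappa$ polynomial in the length of the data.*

**Proof:** Let $V\ge1$ be an integer and let $0\le\theta\le V^2$. Put $\delta=c_0/V^3$, where $c_0$ is a small absolute rational constant, and $\lambda=1+\delta^2\theta/4$. For $y\in\mathbb R^n$ with $\sum|y_i|\le V$, take

$$P_0=\prod_{i=1}^n(s+1+\delta y_i),\qquad C=\frac{-\delta^3}{(1+s)^{n-1}(s^2+\delta^3\lambda s+1)}.$$

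Suppose that $\|\xi-\mu\|\le\delta^3$. Then $\chi/(1+s)^n=s^2+1+\delta^3g(s)$, where

$$g(s)=\lambda s-(\xi_1+\xi_2s)\prod_i\Big(1+\frac{\delta y_i}{1+s}\Big).$$

For $\operatorname{Re}s\ge-1/2$ we have $g(s)=O(1+|s|)$. By Rouché's theorem, $\chi$ has exactly two zeros in this half plane, within $O(\delta^3)$ of $\pm j$. The one near $j$ equals $j-\delta^3g(j)/(2j)+O(\delta^6)$.

Put $\mathcal F(y)=\sum y_i^2-(\sum y_i)^2$. In the expansion of the product, the first-order term contributes nothing to $\operatorname{Im}g(j)$, and

$$\operatorname{Im}g(j)=\tfrac14\delta^2(\theta-\mathcal F(y))+O(\delta^3V^3).$$

The real part of the zero is therefore $\frac18\delta^5(\mathcal F(y)-\theta+O(c_0))$. For small $c_0$, the loop is stable if $\mathcal F\le\theta-1/4$ and unstable if $\mathcal F\ge\theta+1/4$. Note also that $|\mathcal F(y)-\mathcal F(y')|\le2V\sum|y_i-y_i'|$.

(a) Let $w_1,\dots,w_n$ be the positive integers of an instance of PARTITION. Let $y_i$ be uniform on $[-w_i,w_i]$, and put $V=\sum w_i$ and $\theta=\sum w_i^2-1/2$. The function $\mathcal F$ is affine in each variable, so its maximum is attained at a vertex. If there is no partition, then $\mathcal F\le\theta-1/2$ everywhere. If there is one, then $\mathcal F=\theta+1/2$ at some vertex. In that case $\mathcal F\ge\theta+1/4$ with probability at least $(16V^2)^{-n}$.

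(b) Given a graph and a target $k$ for MAX-CUT, assign to the vertices independent variables $t_v$, uniform on $[0,1]$. For each edge $uv$ introduce two zeros, with $y=\pm(t_u-t_v)$. Then $\mathcal F=2\sum_{uv}(t_u-t_v)^2$, whose maximum is twice the maximum cut. Let $V$ be twice the number of edges, and put $\theta=2k-1/2$. If no cut has size at least $k$, then $\mathcal F\le\theta-3/2$. Otherwise $\mathcal F\ge\theta+1/4$ with probability at least $(16V^2)^{-n}$, since we may assume that there are no isolated vertices.

In both cases choose $b=\lceil n\log_2(16V^2)\rceil+1$ and $\sigma=\delta^3/(2b)$. Then $\Pr(\|\xi-\mu\|>\delta^3)\le2^{-b-2}$, which gives the stated gap. In (a) we may instead take $\sigma=0$. In (b), $1/\sigma$ is polynomial in the size of the graph. ∎

Thus the dependence on $1/\sigma$ in Theorem 4.2 cannot be made logarithmic, unless NP $\subset$ BPP. Part (a) also shows that exact worst case stability analysis for the model of [P1] is co-NP-hard, even when only real zeros are uncertain.

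## 7. Conclusion

For a SISO loop with independent random poles and zeros and a first-order Gaussian perturbation, under (A1)–(A3), rare failures can be bounded, estimated and sampled at a cost polynomial in the logarithm of their probability. The perturbation, which makes a worst case formulation more demanding, is what makes the probabilistic one tractable.

The results have limits. They do not cover time domain constraints or the full class of unstructured perturbations in [P1]. The design theorem is relative to a convex sufficient test, and does not find the compensator of least risk. We have not optimized the degrees of the polynomial bounds or implemented the algorithms. Whether (4.3) can be achieved deterministically in polynomial time remains open.

## Appendix 1: Approximation of the Gain and Phase Terms

Let $\omega\in[2^{-\rm poly},2^{\rm poly}]$, and let the law be trimmed. Each term of $M,\Phi,M',\Phi'$ and $w_k$, and each term of $M$ and $\Phi$ at $\omega=0$, is built from constants by a bounded number of sums and products. The building blocks are

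$$\operatorname{Re}\log z,\quad\operatorname{Im}\log z,\quad\operatorname{Re}(1/z),\quad\operatorname{Im}(1/z),\quad1/|z|,$$

together with $\omega$ itself. Here $z$ is one of $K$, $\omega$, $a_i$, $j\omega+a_i$, $j\omega+\bar a_i$, or $j\omega-z_0$ with $z_0$ a known zero off the imaginary axis. The last of these may be replaced by a rational approximation, by (F2). The branch of the logarithm is fixed on each of the two open half planes.

In every case $z$ is an affine function of at most three real variables, with $|\operatorname{Re}z|\ge2^{-\rm poly}$ and $|z|\le2^{\rm poly}$. This region is covered by polynomially many dyadic squares, each of diameter at most half its distance from 0. On each square, $\log z$, $1/z$ and $z^{-1/2}$ are approximated to within $2^{-b'}$ by Taylor polynomials of degree poly. Also $1/|z|=z^{-1/2}\,\overline{z^{-1/2}}$.

The preimages of the squares are rational polytopes. A bounded number of common refinements leaves polynomially many of them. All the functions are bounded by $2^{\rm poly}$, so sums and products lose only polynomially many bits. Hence all the terms are approximable.

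## Appendix 2: Gaussian Measure of the Failing Set

Fix a rational $\alpha$ and a rational rectangle $R\subset R_0$. Let $F$ be the set of failing $\xi\in R$. We compute $\Pr(F)$ with error at most $\varepsilon\Pr(F)+2^{-b'}$. This suffices for the weights $g(R)$, since these are at least $2^{-\rm poly}$.

Cut $R$ into polynomially many rectangles, with sides at most 1, on each of which the density varies by a factor of at most $1+\varepsilon/4$. It is enough to approximate the area of the part $F'$ of $F$ in one such rectangle.

The set $F'$ is defined by a formula in four variables, namely $\xi$ and the real and imaginary parts of $s$. By (F1), each vertical slice $F'_t$ has polynomially many components. For $\lambda>0$, let $n_\lambda(t)$ count those of length greater than $\lambda$, and put $a(\lambda)=\int n_\lambda(t)\,dt$. Then $a$ is nonincreasing and polynomially bounded, and

$$\operatorname{area}(F')=\int_0^1a(\lambda)\,d\lambda.$$

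For rational $\lambda$, the lower endpoints of the components counted by $n_\lambda$ form a set defined by a formula in a fixed number of variables. A cylindrical decomposition of this set gives $n_\lambda$ as a step function with algebraic breakpoints. Hence $a(\lambda)$ can be computed to any precision in polynomial time.

Evaluate $a$ on a geometric grid of ratio $1+\varepsilon/4$, from 1 down to $2^{-\rm poly}$. By monotonicity, the upper and lower sums agree within the factor $1+\varepsilon/4$, apart from an error $2^{-\rm poly}$. This gives the required accuracy.
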